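# Moving Mass or Adding Reward: The Price of Exploration Bonuses for CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to make a reinforcement learning agent explore is to add a bonus to its rewards. For the conditional value at risk (CVaR), Keramati et al. (2020) proposed instead to shift the CDF of the return. We ask whether a reward bonus could have done as well, and show that it could not. Consider $K$ episodes with $S$ states, $A$ actions and risk level $\alpha$. With an exact CVaR planner, the standard count-based bonus has nearly linear worst-case regret, and its best rescaling has regret of order $K^{2/3}$. Among all reward bonuses computed from the observations at a state-action pair, the optimal regret is $\tilde\Theta(\sqrt{SAK}/\alpha)$. A CDF shift that uses only visit counts attains the minimax rate $\tilde\Theta(\sqrt{SAK/\alpha})$.

## 1 Introduction

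An agent that must avoid rare bad outcomes has to learn which actions cause them. Suppose a treatment produces one severe reaction in its first hundred uses. The true rate could be one in a thousand, and the treatment could be the best available. A good learner should keep trying it for a while.

Reward bonuses are the standard tool for this. They are attractive because they leave the planner untouched, and for expected return they are minimax optimal (Azar, Osband, and Munos 2017; Lee and Oh 2025). Keramati et al. (2020) set them aside when optimizing CVaR, the mean of the worst $\alpha$-fraction of returns. Their operator lowers the CDF of the return, which moves the worst outcomes to the best possible value. A bonus translates the same CDF to the right. They did not compare the two, and we know of no later work that does.

We show that the direction matters and determine by how much. The table gives worst-case regret for a fixed horizon and large $K$, up to logarithmic factors. Here $n$ is the visit count of a state-action pair.

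| Amount of optimism | Used as a reward bonus | Used as a CDF shift |
|---|---|---|
| Usual confidence width, of order $\sqrt{\ln(SAK)/n}$ | $K$ | at most $\sqrt{SAK}/\alpha$ |
| Best multiple of $1/\sqrt n$ | $(SA)^{1/3}(K/\alpha)^{2/3}$ | at most $\sqrt{SAK}/\alpha$ |
| Best multiple of $1/n$ | $\sqrt{SAK}/\alpha$ | $\sqrt{SAK/\alpha}$ |
| Best function of the pair's data | $\sqrt{SAK}/\alpha$ | $\sqrt{SAK/\alpha}$ |

Our main contribution is the middle column, where every entry is both an upper and a lower bound. Its last row covers variance-aware bonuses and bonuses that inspect the empirical tail. Even the best of them needs a factor $1/\alpha$ more episodes than a CDF shift to reach a given average regret.

## 2 Background and Notation

For a bounded random variable $X$ (Rockafellar and Uryasev 2000; Acerbi and Tasche 2002),

$$\mathrm{CVaR}_\alpha(X)=\max_y\Big\{y-\tfrac1\alpha\mathbb E(y-X)^+\Big\}=\min\Big\{\tfrac1\alpha\mathbb E[\chi X]:0\le\chi\le1,\ \mathbb E\chi=\alpha\Big\}.\tag{1}$$

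We consider episodic Markov decision processes (MDPs) with states $1,\dots,S$, a terminal state $\bot=S+1$, and at most $A$ actions per state. Episodes start in state $1$. Action $a$ in state $s$ produces $(r,s')$ from an unknown law $P(s,a)$, with $r\in[0,1]$ and $s'>s$. Any finite-horizon MDP has this form once time is included in the state. An episode has at most $H\le S$ steps, and its return $G$ lies in $[0,1]$. We write $Pf$ for the mean of $f(r,s')$ at the pair under discussion.

Let $\mathrm{CVaR}^*$ be the best CVaR of a history-dependent policy. A learner that plays $\pi_1,\dots,\pi_K$ has regret

$$\mathrm{Reg}=\mathbb E\sum_{k=1}^K\big(\mathrm{CVaR}^*-\mathrm{CVaR}_\alpha(G^{\pi_k})\big).$$

Throughout, $S,A\ge2$, $0<\alpha\le1/2$, $K\ge8/\alpha$ and $L=\ln(eSAK)$. The letters $c,C$ denote positive universal constants. No learner has worst-case regret below order $\sqrt{SAK/\alpha}$ for $\alpha<1/2$ and large $K$, even on tree-shaped MDPs (Wang, Kallus, and Sun 2023, Corollary 3.2).

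**Planning for CVaR.** An optimal policy tracks a budget $y$, from which it subtracts each reward (Bäuerle and Ott 2011). The smallest expected shortfall below the budget satisfies

$$V(\bot,y)=y^+,\qquad V(s,y)=\min_a PV(s',y-r),$$

and $\mathrm{CVaR}^*=\max_y\{y-V(1,y)/\alpha\}$. It is optimal to start from a maximizing budget and act greedily. An $\alpha$-quantile $y^*\in[0,1]$ of the optimal return is such a budget, and $V(1,y^*)\le\alpha$.

## 3 Two Optimistic Operators

Both learners plan exactly in an empirical model. Fix a set $\mathcal N$ of positive integers containing $1,2,4,\dots$. At the start of an episode, let $n=n(s,a)$ be the largest element of $\mathcal N\cup\{0\}$ not exceeding the number of visits to $(s,a)$. The first $n$ observations are *in use*, and $\hat P$ is their empirical law. An untried pair is modelled as paying $1$ and terminating, with no bonus or shift. Our lower bounds hold for every $\mathcal N$, so they cover learners that always use all their data. Our upper bounds take $\mathcal N$ to be the powers of two.

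Each learner computes shortfalls $\tilde Q$ and $\tilde V=\min_a\tilde Q$ backwards from $\tilde V(\bot,y)=y^+$. In episode $k$ it starts from the smallest maximizer $y_k$ of

$$U_k(y)=y-\tilde V(1,y)/\alpha$$

and acts greedily, breaking ties toward the lowest action index.

**Adding reward.** A *bonus learner* adds $b=b(s,a)\ge0$ to every reward, both when planning and when updating its budget:

$$\tilde Q(s,a,y)=\hat P\,\tilde V(s',y-r-b).$$

It therefore plays a CVaR-optimal policy of the empirical MDP with bonuses. The bonus is *local* if it is a fixed function $\beta$ of the list of observations in use at the pair. It is *count-based* if it is a function $b(n)$ of the length of that list. These functions are arbitrary and may depend on $S,A,H,K,\alpha$.

**Moving mass.** A *shift learner* rounds rewards down to multiples of $1/M$, where $M=SK$, and chooses $y_k$ among such multiples in $[0,1]$. For each budget it keeps the CDF of a return in $[0,1]$. After every backup it applies the operator of Keramati et al. (2020):

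$$F_{s,a,y}(x)=\big(\hat P\,F_{s',y-r}(x-r)-\epsilon(n)\big)^+\quad(0\le x<1),\qquad \tilde Q(s,a,y)=\int_0^{y^+}F_{s,a,y}(x)\,dx.$$

Here $F_{s,y}$ is the CDF of the greedy action, and $F_{\bot,y}$ is the CDF of the constant $0$. The original operator has $\epsilon(n)$ proportional to $1/\sqrt n$.

## 4 Theoretical Analysis

All proofs are in the appendix. We first show that a bonus which becomes small after a moderate number of visits fails, however it is computed.

**Theorem 1.** *Let $n\in\mathcal N$ with $n\le K/16$. Suppose a bonus learner never assigns a bonus above $1/2$ to a pair with $n$ observations in use. Its bonuses may otherwise be random and depend on the whole history. Then on an MDP with two states and two actions, depending only on $n$ and $\alpha$,*

$$\mathrm{Reg}\ge\frac{cK}{1+\alpha n}.$$

Hoeffding and Bernstein bonuses fall below $1/2$ after a number of visits that is polylogarithmic in $K$. Their regret is therefore at least $K/\mathrm{polylog}(K)$.

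One can respond by inflating the bonus. Our main result identifies the best that any local design achieves.

**Theorem 2.** *For every local bonus there is an MDP with $H=2$ on which*

$$\mathrm{Reg}\ge cL^{-4}\min\{K,\sqrt{SAK}/\alpha\}.$$

*For count-based bonuses the factor $L^{-4}$ can be omitted. Conversely, the bonus $b(n)=\min\{1,\lambda/n\}$ with $\lambda=\sqrt{KL/(SA)}$ has $\mathrm{Reg}\le CL^{3/2}\sqrt{SAK}/\alpha$ on every MDP.*

In the hard MDPs, every decision is followed by termination. The lower bound therefore also covers bonuses that use estimates at successor states.

Next we find the best regret for each decay exponent up to one.

**Theorem 3.** *Let $0<\theta\le1$, $K\ge SA/\alpha^2$, and $\Delta=\big(SA/(\alpha^2K)\big)^{\theta/(1+\theta)}$. For every $\lambda>0$, the bonus $b(n)=\min\{1,\lambda/n\}^\theta$ has $\mathrm{Reg}\ge cK\Delta$ on some MDP with $H=2$. For $\lambda=1/(\alpha\Delta)$, it has $\mathrm{Reg}\le CL^2H^{1-\theta}K\Delta$ on every MDP.*

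The best regret thus grows as $K^{1/(1+\theta)}$, which is $K^{2/3}$ for the familiar exponent $\theta=1/2$. Finally, the same schedules do better when used as shifts.

**Theorem 4.** *The shift learner satisfies the following on every MDP.*

*(a) With $\epsilon(n)=\min\{1,\sqrt{3L/n}\}$, $\ \mathrm{Reg}\le CL^{3/2}\sqrt{HSAK}/\alpha$.*

*(b) With $\epsilon(n)=\min\{1,\lambda/n\}$ and $\lambda=\sqrt{\alpha KL/(SA)}$, $\ \mathrm{Reg}\le CL^{3/2}\sqrt{SAK/\alpha}$.*

Part (b) is minimax optimal up to logarithms, although its shift depends only on a count. So the loss in Theorem 2 cannot be blamed on locality alone. It depends on how the optimism is applied.

## 5 Hard Environments

All lower bounds use *gate MDPs*. The start state has one action. With probability $1-p$ it pays $\nu$ and terminates. With probability $p$ it pays $0$ and moves to a uniformly chosen *decision state*. Each action there, called an *arm*, pays a reward and terminates. Two versions of this environment make conflicting demands on a bonus.

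**Rare failures.** Suppose an arm usually pays at least $\nu$, and has failed once in $n$ trials. A bonus raises all $n$ outcomes, but only the failure lies in the lower tail. Raising the other outcomes does not change the CVaR. Unless the bonus is comparable to the size of the failure, the arm can be abandoned for good. A shift of $1/n$ removes the failure entirely.

**Rare decisions.** Suppose decisions arise with probability below $\alpha$ and always end in the lower tail. Now the bonus counts in full. Every trial of a bad arm costs $1/\alpha$ times its gap, because the learner must hold a bad policy for many episodes to obtain one observation.

A local bonus cannot tell these situations apart. If it becomes small within $N$ visits, the first costs about $K/(\alpha N)$. If it does not, the second costs about $SAN/\alpha$. The larger of these is at least $\sqrt{SAK}/\alpha$.

A data-dependent bonus could try to escape by being large only when it sees an isolated failure. We defeat it with an exponential lower tail, whose worst observation looks isolated at every sample size.

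## 6 Related Work

Bastani et al. (2022) proved regret bounds for CVaR in MDPs. Wang, Kallus, and Sun (2023) gave the minimax lower bound and matched it under a density assumption. Chen (2026a) removed that assumption, obtaining $\tilde O(\sqrt{SAK/\alpha}+(SAHK^{1/4}+S^2AH)/\alpha)$ in a model that also permits cycles. The "bonus" in the latter two papers is subtracted from the expected shortfall at each budget. It is not added to the reward, so our lower bounds do not apply to it. Theorem 4(b) reaches their leading rate without variance estimates. The CDF shift has also been analyzed for bandits (Tamkin et al. 2019) and for entropic risk (Liang and Luo 2022).

The closest lower bound we know is that of Kolter and Ng (2009). They showed that, for expected return, a fixed bonus of order $n^{-\theta}$ with $\theta>1/2$ is not probably approximately correct. Lee and Oh (2025) showed that a $1/n$ bonus scaled with $K$ is nevertheless minimax optimal. Greenberg et al. (2022) observed that CVaR policy gradients ignore successful episodes, which is related to our first mechanism. Entering a subproblem with probability about $\alpha$, so that CVaR becomes a mean, also appears in Chen (2026b).

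Our upper bounds borrow three ideas: approximate optimism with a $1/n$ schedule (Lee and Oh 2025), a union bound over doubling profiles (Zhang et al. 2024), and the bound on the shortfall at the selected budget (Chen 2026a).

## 7 Conclusion

For CVaR, moving probability mass is provably better than adding reward. Standard reward bonuses have nearly linear regret, and the best local ones lose a factor $1/\sqrt\alpha$. Theorem 2 leaves open bonuses that are randomized or depend on the budget, the episode index or data at other pairs upstream. Our upper bounds use budget-dependent planning in acyclic MDPs. They do not cover the stationary greedy algorithm of Keramati et al. (2020).

## References

- Acerbi, C., and Tasche, D. 2002. On the coherence of expected shortfall. *Journal of Banking & Finance*.
- Azar, M. G.; Osband, I.; and Munos, R. 2017. Minimax regret bounds for reinforcement learning. *ICML*.
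- Bastani, O.; Ma, Y. J.; Shen, E.; and Xu, W. 2022. Regret bounds for risk-sensitive reinforcement learning. arXiv:2210.05650.
- Bäuerle, N., and Ott, J. 2011. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*.
- Chen, Y. 2026a. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960.
- Chen, Y. 2026b. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737.
- Greenberg, I.; Chow, Y.; Ghavamzadeh, M.; and Mannor, S. 2022. Efficient risk-averse reinforcement learning. *NeurIPS*.
- Keramati, R.; Dann, C.; Tamkin, A.; and Brunskill, E. 2020. Being optimistic to be conservative: Quickly learning a CVaR policy. *AAAI*. arXiv:1911.01546.
- Kolter, J. Z., and Ng, A. Y. 2009. Near-Bayesian exploration in polynomial time. *ICML*.
- Lee, H., and Oh, M. 2025. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*. arXiv:2503.00810.
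- Liang, H., and Luo, Z.-Q. 2022. Bridging distributional and risk-sensitive reinforcement learning with provable regret bounds. arXiv:2210.14051.
- Rockafellar, R. T., and Uryasev, S. 2000. Optimization of conditional value-at-risk. *Journal of Risk*.
- Tamkin, A.; Keramati, R.; Dann, C.; and Brunskill, E. 2019. Distributionally-aware exploration for CVaR bandits. *NeurIPS Workshop on Safety and Robustness in Decision Making*.
- Wang, K.; Kallus, N.; and Sun, W. 2023. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*. arXiv:2302.03201.
- Zhang, Z.; Chen, Y.; Lee, J. D.; and Du, S. S. 2024. Settling the sample complexity of online reinforcement learning. *COLT*.

## Appendix

### A.1 Theoretical Analysis

We draw in advance an independent i.i.d. *tape* of observations for each pair. The $i$th visit reads entry $i$. We write $\mathcal R$ for a learner's worst-case regret over gate MDPs. The theorems are proved first, followed by the lemmas they use.

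**Proof of Theorem 1.** Apply Lemma 1 with $x=0$, $h=1$ and $m=n$. Its event holds whenever the first $n$ rewards contain a zero, which has probability at least $1-e^{-1/16}$. ∎

**Proof of Theorem 2.** The upper bound follows from Lemma 3(i) and Lemma 4 with $\theta=1$.

For the lower bound, put $\Lambda=\min\{K,\sqrt{SAK}/\alpha\}$. Let $N$ be the largest power of two not exceeding $\max\{1,\frac14\sqrt{K/(SA)}\}$. Then

$$N\le K/16,\qquad \frac K{1+\alpha N}\ge\frac\Lambda3,\qquad \min\{K,SAN/\alpha\}\ge\frac\Lambda8.$$

*Count-based bonuses.* If $b(n)\le1/2$ for some $n\in\mathcal N\cap[1,N]$, apply Theorem 1. Otherwise apply Lemma 2 with rewards identically zero, $g=1/4$ and $u=1$. Both cases give $\mathcal R\ge c\Lambda$.

*Local bonuses.* Set $\rho=1/(40L)$, $J=\lceil4L/\rho\rceil$, $h=1/(2J)$ and $x_j=\frac12-jh$. Let $I\in\{0,\dots,J\}$ satisfy $\mathbb P(I\ge j)=(1-\rho)^j$ for $j\le J$. Let $X_1,X_2,\dots$ be independent copies of $X=x_I$, with mean $\mu$. We record two properties.

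First, $\mathbb EI\le1/\rho$. Lemma 6(b), applied to $I$ at level $\mathbb EI+\frac14$, gives

$$\mathbb P\Big(\tfrac1n\textstyle\sum_{i\le n}X_i\ge\mu-h/4\ \text{ for all }n\Big)\ge\frac{1/4}{\mathbb EI+1/4}\ge\frac\rho5.\tag{2}$$

Second,

$$\mathbb P(\text{the minimum of }X_{1:n}\text{ occurs at least three times, for some }n\le N)\le\rho/20.\tag{3}$$

Indeed, $x_J$ appears among the first $N$ draws with probability at most $Ne^{-4L}\le\rho/40$. A triple minimum at another level requires some $X_i$, $i\le N$, to be a strict record low, and the next two draws not exceeding $X_i$ to equal it. For a given $i$ this has probability at most $\rho^2/i$. The sum over $i$ is at most $\rho^2L=\rho/40$.

Call $X_{1:n}$ a *witness* if $n\in\mathcal N\cap[1,N]$, its minimum occurs at most twice, and $\beta(X_{1:n})\le h/2$. Let $\mathcal B$ be the event that a witness exists.

Suppose $\mathbb P(\mathcal B)\le\rho/20$. With probability at least $\rho/10$, the event in (2) holds while $\mathcal B$ and the event in (3) fail. Then for every $n\in\mathcal N\cap[1,N]$,

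$$\tfrac1n\textstyle\sum_{i\le n}\min\{1,X_i+\beta(X_{1:n})\}\ge\mu-h/4+h/2.$$

Lemma 2 with $g=h/8$ gives $\mathcal R\ge c\rho h\Lambda$.

Suppose instead $\mathbb P(\mathcal B)>\rho/20$. For a power of two $m\le N$ and $1\le t\le\min\{2,m\}$, let $\mathcal B_{m,j,t}$ be the event that some witness has length in $(m/2,m]$ and minimum $x_j$ occurring exactly $t$ times. These events cover $\mathcal B$. Put

$$w_j=\mathbb P(X=x_j),\qquad a_j=\mathbb P(X>x_j),\qquad n'=\lfloor m/2\rfloor+1.$$

Under a new law $\mathbb P_{m,j}$, let each draw equal $x_j$ with probability $1/(16m)$, and otherwise have the law of $X$ given $X>x_j$. For $j=0$ use the constant $1$ in place of this conditional law, and read $0^0=1$. A witness of length $n$ for $\mathcal B_{m,j,t}$ has likelihood ratio

$$\frac{\mathbb P(X_{1:n})}{\mathbb P_{m,j}(X_{1:n})}=\frac{(16mw_j)^ta_j^{n-t}}{(1-\frac1{16m})^{n-t}}\le2(16m)^tw_j^ta_j^{n'-t}.$$

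The shortest such witnesses partition $\mathcal B_{m,j,t}$. Summing over them and applying Lemma 1 under $\mathbb P_{m,j}$ gives

$$\mathbb P(\mathcal B_{m,j,t})\le2(16m)^tw_j^ta_j^{n'-t}\cdot\frac{C\mathcal R(1+\alpha m)}{hK}.$$

Now $\binom{n'}t\sum_jw_j^ta_j^{n'-t}\le1$, since it is the probability that the minimum of $n'$ draws occurs exactly $t$ times. Also $\binom{n'}t\ge m^t/8$. Summing over $j$, $t$ and the at most $2L$ values of $m$ yields

$$\frac\rho{20}<\frac{CL\mathcal R(1+\alpha N)}{hK}.$$

In both cases $\mathcal R\ge c\rho h\Lambda/L\ge cL^{-4}\Lambda$. ∎

**Proof of Theorem 3.** Put $N=\alpha K/(SA)=\Delta^{-(1+\theta)/\theta}/\alpha$. Let $n_0$ be the largest power of two not exceeding $1/(2\alpha\Delta)$. Then $1\le n_0\le N/2\le K/16$ and $n_0/N\ge\Delta^{1/\theta}/4$.

If $b(n_0)\le1/2$, Theorem 1 gives $\mathcal R\ge cK\Delta$. Otherwise, for every $n\le N$,

$$b(n)\ge b(n_0)(n_0/N)^\theta\ge\Delta/8.$$

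Lemma 2 with zero rewards, $g=\Delta/16$ and $u=1$ then gives the same bound.

For the upper bound, $\lambda=1/(\alpha\Delta)\le K$. Lemmas 3(i) and 4 give

$$\mathrm{Reg}\le C\Big[L^2K\Delta+L^{3/2}\sqrt{SAK/\alpha}+LH^{1-\theta}K\Big(\frac{SA}{\alpha^2K\Delta}\Big)^\theta\Big].$$

The last power equals $\Delta$. Also $\sqrt{SAK/\alpha}\le K\Delta$, because $\theta/(1+\theta)\le1/2$. ∎

**Proof of Theorem 4.** Rounding lowers every return by at most $S/M=1/K$. By backward induction, the optimal shortfall of the rounded MDP at $(1,y)$ is at most $V(1,y+1/K)$. Its optimal CVaR is therefore at least $\mathrm{CVaR}^*-1/K$, and the regret in the original MDP exceeds the regret in the rounded one by at most $1$.

In the rounded MDP, part (a) follows from Lemma 3(iii) and Lemma 4 with $\theta=1/2$ and $\lambda=3L$. Part (b) follows from Lemma 3(ii) and Lemma 4 with $\theta=1$. ∎

#### Lemmas for the lower bounds

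In a gate MDP, a bonus at the start state translates every modelled return and the initial budget by the same amount. It affects no decision, so we set it to zero. Let $\hat p_t$ be the fraction of the first $t$ episodes that reach a decision state. This sequence is independent of the arms' tapes.

**Lemma 1 (Rare failures).** *Let $m\le K/16$ be a positive integer and $0\le x<x+h\le1$. Let $X_1,X_2,\dots$ be i.i.d., equal to $x$ with probability $1/(16m)$ and otherwise in $[x+h,1]$. Let $E$ be the event that, for some $n\in\mathcal N\cap[1,m]$, the list $X_{1:n}$ contains $x$ and is a list to which the learner never assigns a bonus above $h/2$. Then on a two-state gate MDP that does not depend on the learner,*

$$\mathrm{Reg}\ge c\,\mathbb P(E)\frac{hK}{1+\alpha m}.$$

*Proof.* Take $\nu=x+h$. Let $p=1/T$ be the largest power of $1/2$ not exceeding $\min\{1/4,\alpha m\}$, and put $\kappa=p/(2\alpha m)$. Then

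$$p\ge\min\{1/4,\alpha m/2\}\ge\alpha/2,\qquad m\le Kp/4,\qquad \frac1{8(1+\alpha m)}\le\kappa\le\frac12.$$

Arm 1 always pays $z=\nu-\kappa h/2$. Arm 2 has tape $(X_i)$. The policy that plays arm 1 has CVaR

$$\nu-\min\{1,p/\alpha\}\kappa h/2\le\nu-\kappa h/4.$$

Taking $y=\nu$ in (1), the policy that plays arm 2 has CVaR at least $\nu-ph/(16m\alpha)=\nu-\kappa h/8$. So each episode that prescribes arm 1 costs at least $\kappa h/8$.

Let $\Omega_0$ be the event that $p/2<\hat p_t<2p$ for all $t\ge T$. With probability at least $e^{-8}$, each of the first eight blocks of $T$ episodes contains exactly one visit to the decision state. The inequalities then hold up to time $8T$, and $\hat p_{8T}=p$. By Lemma 6(c), the conditional probability of a later violation is at most $4p^{-2}\sum_{t>8T}p/t^2\le1/2$. Hence $\mathbb P(\Omega_0)\ge e^{-8}/2$.

Work on $E\cap\Omega_0$, and consider a visit at which arm 2 has been played exactly $n$ times, with $n$ as in $E$. This is not the first visit, so it occurs after episode $T$. Since $T\in\mathcal N$, the model's gate probability lies in $(p/2,2p)$.

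Under arm 2, the modelled return has mass greater than $p/(2m)=\alpha\kappa$ at or below $\nu-h/2$. It also has mass greater than $1/2\ge\alpha$ at $\nu$. Its CVaR is therefore strictly below $z$. Under arm 1, tried or not, the modelled return is always at least $z$. The learner chooses arm 1.

So arm 2 is played at most $m$ times in total, and arm 1 at least $Kp/2-m\ge Kp/4$ times. An episode reaches the decision state with probability $p$, independently of the arm it prescribes. The expected number of episodes prescribing arm 1 is thus at least $\mathbb P(E)\mathbb P(\Omega_0)K/4$. ∎

**Lemma 2 (Rare decisions).** *Let $\beta$ be a local bonus and let $X_1,X_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$. Let $0<g\le(1-\mu)/2$ and $N\ge1$. Call the tape* sticky *if*

$$\tfrac1n\textstyle\sum_{i\le n}\min\{1,X_i+\beta(X_{1:n})\}\ge\mu+2g\qquad\text{for all }n\in\mathcal N\cap[1,N].$$

*If it is sticky with probability at least $u$, then $\mathcal R\ge c\,ug\min\{K,SAN/\alpha\}$.*

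*Proof.* Take $p=\alpha/8$ and $S'=\min\{S-1,\lfloor pK\rfloor\}$ decision states. Put $v=\lfloor pK/S'\rfloor\ge1$, so that $S'v\ge pK/2$.

In both MDPs below, rewards are at most $\nu$, and each arm is either best or worse by $g$ in mean. Since $p\le\alpha$, every policy has CVaR $\nu-\mathbb E(\nu-G)/\alpha$. The regret is therefore $g/\alpha$ times the expected number of plays of bad arms.

By Lemma 6(b), $\sup_t\hat p_t<\alpha$ with probability at least $7/8$. On this event the first episode ends at the gate. In later episodes,

$$U_k(y)=y-\frac1\alpha\Big[(1-\hat p)(y-\nu)^++\sum_s\hat p(s)\tilde V(s,y)\Big],$$

where $\hat p(s)$ is the modelled probability of decision state $s$ and $\hat p=\sum_s\hat p(s)<\alpha$. Each $\tilde V(s,\cdot)$ is nondecreasing and 1-Lipschitz. So $U_k$ strictly increases up to $\nu$ and strictly decreases afterwards. The learner thus plays an arm minimizing the modelled shortfall $\hat P(\nu-r-b)^+$, which is zero for untried arms.

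The median of a binomial variable is at least the floor of its mean. Hence, for each decision state, with probability at least $3/8$ the event above holds and the state is visited at least $v$ times. We work on this event, which is independent of the arms' tapes. Put $z=\mu+g$.

*Case 1: $\beta(z,\dots,z)\ge g$ for all lengths in $\mathcal N\cap[1,v/2]$.* Take $\nu=z+g$. Arm 1 pays $z$ and arm 2 pays $\nu$. While arm 1 has at most $v/2$ plays, it has zero modelled shortfall and is chosen. So $\mathcal R\ge\frac g\alpha\cdot\frac38\cdot\frac{S'v}2\ge cgK$.

*Case 2: $\beta(z,\dots,z)<g$ for some length $n_0\in\mathcal N\cap[1,v/2]$.* Take $\nu=1$. Arms $1,\dots,A-1$ have the law of $X_1$, and arm $A$ pays $z$. After exactly $n_0$ plays, arm $A$ has modelled shortfall greater than $1-\mu-2g$. A sticky arm with at most $N$ plays has modelled shortfall at most $1-\mu-2g$.

So either arm $A$ is played at most $v/2$ times, or every sticky arm is played more than $N$ times. If the state has $W$ sticky arms, its number of bad plays is at least

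$$\min\{v/2,WN\}\ge\frac W{A-1}\min\{v/2,(A-1)N\}.$$

Take expectations and sum over states. The claim follows because $S'(A-1)N\ge\min\{SAN/4,pK/2\}$. ∎

#### Lemmas for the upper bounds

Let $\Gamma$ be the set of multiples of $1/M$ in $[0,2S]$, so $|\Gamma|\le3S^2K$. For the shift learner we work in the rounded MDP, where $y^*\in\Gamma$. Both learners have $\tilde V(s,y)=0$ for $y\le0$, and hence $U_k(y_k)\ge0$.

At a tried pair, with $\tilde f=\tilde V(s',y-r)$ and $y\le1$, the shift learner satisfies

$$\hat P\tilde f-\epsilon\ \le\ \tilde Q(s,a,y)\ \le\ \max_{0\le t\le1}\{\hat P\min(\tilde f,t)-\epsilon t\}.\tag{4}$$

The left inequality follows by dropping the positive part. For the right one, take $y>0$. By monotonicity, the shifted CDF is positive on a final segment of $[0,y]$, of some length $t$. The integral of each successor CDF over that segment is at most $\min(\tilde f,t)$.

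**Lemma 3 (Approximate optimism).** *Let $0<\lambda\le K$. With probability at least $1-1/K$, we have $U_k(y_k)\ge\mathrm{CVaR}^*-\delta$ for all $k$, where:*

*(i) $\delta=CL^2/(\alpha\lambda)$ for bonuses with $\min\{1,\lambda/n\}\le b\le1$;*

*(ii) $\delta=CL^2/\lambda$ for the shift $\min\{1,\lambda/n\}$;*

*(iii) $\delta=0$ for the shift $\min\{1,\sqrt{3L/n}\}$.*

*Proof.* It suffices to show $\tilde V(1,y^*)\le V(1,y^*)+\alpha\delta$. For each pair and each $y\in\Gamma\cap[0,1]$, consider the nonrandom function $f=V(s',y-r)\in[0,1]$, and put $\mu=Pf$. The union bounds below range over these at most $3S^3AK$ functions. In (i) and (ii), set $\eta=64L/\lambda$. We may assume $2\eta L\le1$, since otherwise $\delta\ge1$.

(i) Let $\phi(v)=v+\eta+\eta\ln(1+v/\eta)$, which is increasing and 2-Lipschitz. Put $\xi=\phi(f)-\phi(\mu)$ and $z=(f-\mu)/(\mu+\eta)$. We have

$$z-\ln(1+z)\ge\frac{z^2}{2\max\{1,1+z\}},\qquad \max\{1,1+z\}\le\frac2{\mu+\eta}.$$

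Therefore

$$P\xi=-\eta P[z-\ln(1+z)]\le-\frac{\eta\operatorname{Var}f}{4(\mu+\eta)}\le-\frac{\eta}{16(\mu+\eta)}P\xi^2.$$

Apply Lemma 6(a) at level $\lambda\phi(\mu)\ge\lambda(\mu+\eta)$. Except with probability $e^{-4L}$, we get $\hat P\phi(f)\le(1+\lambda/n)\phi(\mu)$ for all $n$. Hence $(1-b)\hat P\phi(f)\le\phi(\mu)$. By a union bound, this holds for every $f$ with probability at least $1-1/K$.

For $w\le1$ and $x\ge0$ we have $(w-b-x)^+\le(1-b)(w-x)^+$. Averaging over modelled returns $x$ and minimizing over policies gives $\tilde V(s',w-b)\le(1-b)\tilde V(s',w)$.

We now show by backward induction that

$$\tilde V(s,y)\le\phi(V(s,y))+2(S+1-s)/M\qquad(y\le1).$$

This is clear at $\bot$ and for $y\le0$. Otherwise round $y$ up to $y'\in\Gamma$, and let $a$ be optimal for $V(s,y')$. If $a$ is untried, then $\tilde V(s,y)=0$. If it is tried, then

$$\tilde V(s,y)\le(1-b)\hat P\tilde V(s',y'-r)\le\phi(V(s,y'))+2(S-s)/M.$$

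Replacing $y'$ by $y$ costs at most $2/M$, which completes the induction. Thus

$$\tilde V(1,y^*)-V(1,y^*)\le\eta+\eta\ln(1+1/\eta)+2/K\le CL^2/\lambda.$$

(ii) Let $\zeta=\alpha/K\ge e^{-2L}$ and $\phi(v)=(v+\zeta)^{1/(1+\eta)}$. Then $\|\phi(f)\|_{1+\eta}=\phi(\mu)$, where the norm is under $P$. For a power of two $t'\in[\zeta,1]$, put $Y=\min\{\phi(f),t'\}/t'$ and $w=\|Y\|_{1+\eta}\in(0,1]$. Note that $t'w\le\phi(\mu)$.

Taylor's theorem on $(0,1]$ gives

$$Y^{1+\eta}\ge w^{1+\eta}+(1+\eta)w^\eta(Y-w)+\tfrac12(1+\eta)\eta(Y-w)^2.$$

Taking means shows $P(Y-w)\le-\frac\eta2P(Y-w)^2$. Apply Lemma 6(a) at level $\lambda/2$, with a union bound over $f$ and the at most $K$ values of $t'$. With probability at least $1-1/K$, for all $f,t',n$,

$$\hat P\min\{\phi(f),t'\}\le\phi(\mu)+\lambda t'/(2n).$$

For $t\in(\zeta,1]$, choosing $t'\in[t,2t)$ gives $\hat P\min\{\phi(f),t\}-\lambda t/n\le\phi(\mu)$. For $t\le\zeta$ the same holds because $\phi(\mu)\ge\zeta$. When $n\le\lambda$, we simply have $\tilde Q=0$. Backward induction with (4) now gives $\tilde V\le\phi(V)$. Since $V(1,y^*)\le\alpha$,

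$$\tilde V(1,y^*)\le(V(1,y^*)+\zeta)e^{2\eta L}\le V(1,y^*)+\alpha/K+8\alpha\eta L.$$

(iii) Apply Lemma 6(d) to the scalar variable $f$, with a union bound over $f$ and $n\le K$. With probability at least $1-1/K$, each empirical CDF is within $\epsilon(n)$ of the true one. Integrating over $[0,t]$ gives $\hat P\min(f,t)-\epsilon t\le\mu$. By (4) and induction, $\tilde V\le V$. ∎

For the remaining lemmas, fix a new parameter $\eta\in(0,1/4]$ and define

$$D_k(s,y)=\tilde V(s,y)-\tilde V(s,y-4),\qquad \psi(v)=v+\eta v(1-v/4).$$

Then $D_k\in[0,4]$, and $D_k=\tilde V$ for $y\le4$. For the bonus learner, $D_k$ is 1-Lipschitz in $y$. If its bonuses are at most $1$, modelled returns are at most $2S$, so $y_k\le2S$. On $[0,4]$, the function $\psi$ is increasing and 2-Lipschitz, and $v\le\psi(v)\le\min\{4,(1+\eta)v\}$.

At a tried pair put

$$e_k(s,a)=\sup_w\big[P\psi(f_w)-\psi(\hat Pf_w)\big]^+,\qquad f_w(r,s')=D_k(s',w-r).$$

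Here $w\le2S$ for the bonus learner, and $w\le1$ is a multiple of $1/M$ for the shift learner. At an untried pair put $e_k=4$. Let $\mathbb E_k$ condition on the history before episode $k$, and let $\mathcal E_k=\mathbb E_k\sum_te_k(s_t,a_t)$, summing over that episode.

We will also use a counting bound. Each value of $n\geq1$ is in use for at most $n$ visits to a pair. So the sum of $1/n$ over all visits to a pair after its first is at most $\ell=1+\lfloor\log_2K\rfloor\le2L$.

**Lemma 4 (Regret).** *Let the bonus or shift be $\min\{1,\lambda/n\}^\theta$ with $0<\theta\le1$. Suppose that, with probability at least $1-1/K$, $U_k(y_k)\ge\mathrm{CVaR}^*-\delta$ for all $k$. Then*

$$\mathrm{Reg}\le K\delta+CL^{3/2}\sqrt{SAK/\alpha}+\frac C\alpha(\omega HK)^{1-\theta}(\lambda SAL)^\theta,$$

*where $\omega=\alpha$ for the bonus learner and $\omega=1$ for the shift learner.*

*Proof.* Let $B$ be the sum of the bonuses or shifts along episode $k$. We show that there is a random weight $\chi_k\in[0,1]$ with $\mathbb E_k\chi_k\le2\omega$ such that

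$$\mathrm{CVaR}^*-\mathrm{CVaR}_\alpha(G^{\pi_k})\le(\mathrm{CVaR}^*-U_k(y_k))^++4\eta+\frac{\mathcal E_k+2\mathbb E_k[\chi_kB]}\alpha.\tag{5}$$

*Bonus learner.* The action that is greedy at budget $y$ is also available at budget $y-4$. So $D_k(s,y)\ge\hat Pf_{y-b}$ if that action has been tried. Along the true trajectory, $\psi(D_k)$ therefore increases in conditional mean by at most $e_k$ per step. This also holds at untried pairs, where $e_k=4$. The inequality $U_k(y_k)\ge U_k(y_k-4)$ gives $D_k(1,y_k)\le4\alpha$. Summing over the episode,

$$\mathbb E_k\min\{(y_k-G-B)^+,4\}\le D_k(1,y_k)+4\alpha\eta+\mathcal E_k.\tag{6}$$

If $y_k\le4$, then (1) and (6) give $\mathrm{CVaR}_\alpha(G+B)\ge U_k(y_k)-4\eta-\mathcal E_k/\alpha$. Let $\chi_k$ attain the minimum in (1) for $G$. Then $\mathrm{CVaR}_\alpha(G+B)\le\mathrm{CVaR}_\alpha(G)+\mathbb E_k[\chi_kB]/\alpha$, which proves (5).

If $y_k>4$, take $\chi_k=2\alpha$. The integrand in (6) is at least $(3-B)^+\ge\chi_k(3-B)$, while the right side is at most $5\alpha+\mathcal E_k$. Thus $\mathcal E_k+\mathbb E_k[\chi_kB]\ge\alpha$. Then (5) holds because its left side is at most $1$.

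*Shift learner.* By (4), $\psi(\hat Pf_y)\le\psi(D_k(s,y))+2\epsilon$ at a tried greedy action. Also $\tilde V(1,y_k)\le\alpha$, since $U_k(y_k)\ge0$. Summing as before,

$$\mathbb E_k(y_k-G)^+\le\tilde V(1,y_k)+\alpha\eta+\mathcal E_k+2\mathbb E_kB.$$

This proves (5) with $\chi_k=1$.

*Summing over episodes.* Hölder's inequality over all visits to tried pairs gives

$$\mathbb E\sum_k\chi_kB\le\Big(\mathbb E\sum_{k,t}\chi_k\Big)^{1-\theta}\Big(\mathbb E\sum_{k,t}\frac\lambda n\Big)^\theta\le(2\omega HK)^{1-\theta}(\lambda SA\ell)^\theta.$$

The first term of (5) contributes at most $K\delta+1$. By Lemma 5, the remaining terms contribute at most $4\eta K+CSAL^3/(\eta\alpha)$. Choose $\eta=\sqrt{SAL^3/(\alpha K)}$. If this exceeds $1/4$, the claim follows from $\mathrm{Reg}\le K$. ∎

**Lemma 5 (Model error).** *For the learners of Lemma 4, $\mathbb E\sum_k\mathcal E_k\le CSAL^3/\eta$.*

*Proof.* A *profile* assigns a count in $\{0,1,2,4,\dots,2^{\ell-1}\}$ to each pair. The profiles of a run increase coordinatewise, so they lie in a maximal chain. There are at most $(SA)^{SA\ell}$ maximal chains, each with at most $SA\ell+1$ profiles. For a fixed profile, the function $f_w$ at $(s,a)$ depends only on the tapes at states after $s$.

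For a fixed chain $\mathcal C$, define

$$Y_{sa}(\mathcal C)=\max_f\ \sup_{n\ge0}\sum_{i\le n}\Big(Pf-f(r_i,s_i')-\frac\eta8\operatorname{Var}f\Big).$$

The sum runs along the tape of $(s,a)$. The maximum is over the functions $f_w$ for profiles in $\mathcal C$ and admissible $w\in\Gamma$. There are at most $W=(SA\ell+1)|\Gamma|$ of them.

Condition on all other tapes. Each summand is at most $4$, has mean $-\frac\eta8\operatorname{Var}f$, and has second moment at most $2\operatorname{Var}f$. Lemma 6(a) applies with $\tau=\eta/16$. Integrating its tail bound and summing over $f$ shows that the conditional mean of $e^{\tau Y_{sa}/2}$ is at most $2W$.

Since $Y_{sa}$ involves only its own tape and tapes at later states, we can integrate out the tapes in increasing order of state. This gives $\mathbb E\exp(\frac\tau2\sum_{s,a}Y_{sa}(\mathcal C))\le(2W)^{SA}$. Summing over chains and using Jensen's inequality,

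$$\mathbb E\max_{\mathcal C}\sum_{s,a}Y_{sa}(\mathcal C)\le\frac2\tau\big(SA\ell\ln(SA)+SA\ln(2W)\big)\le\frac{CSAL^2}\eta.\tag{7}$$

Now take a chain containing the realized profiles. For admissible $w\in\Gamma$ and $f=f_w$,

$$P\psi(f)-\psi(\hat Pf)=\psi(Pf)-\psi(\hat Pf)-\frac\eta4\operatorname{Var}f\le2\Big[Pf-\hat Pf-\frac\eta8\operatorname{Var}f\Big]^+\le\frac{2Y_{sa}}n.$$

For $w\le0$ the left side is zero. For the bonus learner, rounding any other $w$ to $\Gamma$ changes it by at most $4/M\le4/n$. Hence $e_k(s,a)\le(2Y_{sa}+4)/n$ at tried pairs. The sum of $e_k$ over all visits is at most $\ell\sum_{s,a}(2Y_{sa}+4)+4SA$, and (7) finishes the proof. ∎

### A.2 Technical lemmas

**Lemma 6.** *Let $\xi,\xi_1,\xi_2,\dots$ be bounded and i.i.d., and let $x>0$.*

*(a) If $\tau>0$, $\tau\xi\le1$ and $\mathbb E\xi\le-\tau\mathbb E\xi^2$, then $\mathbb P(\sup_n\sum_{i\le n}\xi_i\ge x)\le e^{-\tau x}$.*

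*(b) If $\xi\ge0$, then $\mathbb P(\sup_n\frac1n\sum_{i\le n}\xi_i\ge x)\le\mathbb E\xi/x$.*

*(c) If $\mathbb E\xi=0$, then for every integer $m\ge0$,*

$$\mathbb P\Big(\sup_{n>m}\frac1n\Big|\sum_{m<i\le n}\xi_i\Big|\ge x\Big)\le\frac{\mathbb E\xi^2}{x^2}\sum_{n>m}\frac1{n^2}.$$

*(d) The empirical CDF of $\xi_1,\dots,\xi_n$ is uniformly within $x$ of the true CDF, except with probability at most $2e^{-2nx^2}$.*

*Proof.* For (a), the inequality $e^z\le1+z+z^2$ for $z\le1$ gives $\mathbb Ee^{\tau\xi}\le1$. Apply Ville's inequality to the supermartingale $\exp(\tau\sum_{i\le n}\xi_i)$. Part (b) is Doob's inequality for the reverse martingale of sample means. Part (c) is the Hájek–Rényi inequality. Part (d) is the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant. ∎
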